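\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremB}{Theorem B}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\textbf{Generic Stabilization of Homogeneous Single-Input Systems of Odd
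Degree, and an Abnormal Threshold for Homogeneous Feedback}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a single-input system $\dot v=H(v)+ub$ on $\R^n$, whose drift is
a homogeneous polynomial field of odd degree $d\ge3$, is globally
asymptotically stabilizable by a static state feedback of class $C^{d-1}$,
provided that $H$ lies outside a proper algebraic subset. This holds in every
dimension $n\ge2$, and for $n\ne3$ the radial exponent of the closed loop can
be made arbitrarily negative. The feedback respects one dilation,
$u(2v)=2^du(v)$, and this cannot in general be improved to full homogeneity.
Indeed, for an open set of cubic fields in dimension three, we show that a
continuous homogeneous stabilizing feedback exists if and only if the mean
radial exponent along a closed component of the abnormal locus is negative.
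Both signs occur, and the threshold is a cone of periodic abnormal
trajectories.

\vspace{0.5em}
\noindent\textbf{Keywords.} Feedback stabilization; homogeneous vector fields;
abnormal extremals; radial exponent; convex integration.

\vspace{0.25em}
\noindent\textbf{MSC 2020.} 93D15, 93C10, 93D30, 49J15.
\end{abstract}

% =================================================================
\section{Introduction}\label{sec:intro}
% =================================================================

Fix $b\in\R^n\setminus\{0\}$ and a homogeneous polynomial vector field $H$ of
odd degree $d$. We study the stabilization of
\begin{equation}\label{eq:system}
\dot v=H(v)+u\,b,\qquad v\in\R^n,\qquad u\in\R,
\end{equation}
by a continuous static feedback $u=u(v)$. When $d=1$, a generic system is
controllable and can be stabilized at any rate. For $d\ge3$ the first of these
facts survives: the rank condition implies local controllability, by
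Brunovsk\'y \cite{Bru}, and global controllability, by Jurdjevic and Kupka
\cite{JK}. Stabilization, however, meets topological obstructions
\cite{Brockett,Coron90}. Coron's example \cite{Coron90} of a controllable
system which satisfies Brockett's condition and is not stabilizable has the
form \eqref{eq:system}, with $n=d=3$. One would like to know whether such
failures are exceptional or robust.

The planar case is well understood \cite{Kawski89a,DMK,Jerbi}. In dimension
three, Kawski \cite{Kawski89b} and Dayawansa \cite{Day} gave necessary
conditions and sufficient conditions for homogeneous stabilization, and
Dayawansa, Martin and Samelson \cite{DMS} treated a generic class of quadratic
systems. In higher dimension there are sufficient conditions, based on
quadratic Lyapunov functions \cite{ABS} or on a special structure of the drift
\cite{Cui}. The general existence theorems use feedback laws which are
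time-varying \cite{Coron95} or discontinuous \cite{Grune}. Even without a
control, the stability of homogeneous polynomial fields is undecidable
\cite{SLL}. We know of no earlier theorem on the static stabilization of
generic systems \eqref{eq:system} with $n\ge3$ and $d\ge3$.

Our starting point is the work of Bonnard and Mendico \cite{BM} on the case
$n=d=3$. The abnormal trajectories project to the curve
$\{D''=0\}\cap\Sph^2$, where $D''=\det(b,[b,H],H)$ \cite{BK}. On a periodic
component $\Gamma$, they identify the mean growth rate $\bar\rho_\Gamma$ of
$\log|v|$ with the critical value of an Aubry--Mather problem. They then
propose to minimize this radial exponent under a bound $|u|\le\eta|v|^3$, and
they ask whether neutral components, those with $\bar\rho_\Gamma=0$, can tie
their theory to stabilization.

We settle the generic stabilization problem in all dimensions and all odd
degrees. We also show that neutral abnormal components do govern a threshold,
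namely that of stabilization by \emph{homogeneous} feedback.

\subsection*{Main results}

As in \cite{BM}, rates are measured with the spherical clock
$\tau(t)=\int_0^t|v|^{d-1}\dd t'$.

\begin{theoremA}[Generic stabilization, Propositions \ref{prop:high} and \ref{prop:low}]
Let $n\ge2$ and let $d\ge3$ be odd. There is a proper real algebraic subset
$\Delta$ of the space of homogeneous polynomial fields of degree $d$ on $\R^n$
with the following property. For every $H\notin\Delta$ there is a feedback
\begin{equation}\label{eq:feedback}
u\in C^{d-1}(\R^n)\cap C^\infty(\R^n\setminus\{0\}),\qquad u(2v)=2^du(v),
\end{equation}
which makes the origin globally asymptotically stable for \eqref{eq:system}.
For some $C,\lambda>0$, the trajectories of the closed loop satisfy
\begin{equation}\label{eq:rate}
|v(t)|\le C\,|v(0)|\,e^{-\lambda\tau(t)},\qquad t\ge0 .
\end{equation}
If $n\ne3$, then $\lambda$ can be prescribed arbitrarily, with $u$ and $C$
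depending on it.
\end{theoremA}

In particular $|u(v)|\le\eta|v|^d$ for some $\eta$. Coron's example shows that
$\Delta$ cannot be taken empty for $n=d=3$. In even degree the conclusion fails on an
open set, since some linear form vanishing on $b$ may then increase along all
nonzero trajectories. The second result shows that the scaling law in
\eqref{eq:feedback} cannot be required of all dilations.

\begin{theoremB}[Abnormal threshold, Propositions \ref{prop:criterion} and \ref{prop:example}]
Let $n=d=3$. There is a nonempty open set $\cO$ of cubic fields such that, for
$H\in\cO$, the curve $\{D''=0\}\cap\Sph^2$ has a smooth closed component
$\Gamma$ with the following properties.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item The cone over $\Gamma$ is filled with abnormal trajectories, whose
directions run periodically along $\Gamma$.
\item System \eqref{eq:system} is asymptotically stabilizable by a continuous
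feedback satisfying $u(rv)=r^3u(v)$ for all $r>0$ if and only if
$\bar\rho_\Gamma<0$.
\end{enumerate}
Both signs of $\bar\rho_\Gamma$ occur in $\cO$, and $\{\bar\rho_\Gamma=0\}$ is a
nonempty analytic hypersurface of $\cO$.
\end{theoremB}

Sepulchre and Aeyels \cite{SA} showed by an example that a stabilizable
homogeneous system need not be stabilizable by homogeneous feedback. By
Theorems A and B, this happens on an open set of cubic systems.

The proof of Theorem A uses the odd degree twice. First, convex combinations
of states close to the two poles $\pm b$ produce a \emph{linear} control
system, which is generically controllable. Second, when $n\ge4$, the antipodal
symmetry allows a stabilizer of this linear system to be deformed into a true
feedback without creating an equilibrium. The convex combinations are then
removed by an adaptation of Gromov's convex integration \cite{Gromov,Spring}.
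For $n=3$, the symmetry enters through a winding number instead.

\subsection*{Organization}

Section \ref{sec:reduction} reduces the problem to a differential inequality
on a closed manifold. Section \ref{sec:convex} supplies the convex integration
step. Theorem A is proved in Section \ref{sec:generic} and Theorem B in
Section \ref{sec:abnormal}. Section \ref{sec:perspectives} lists what remains
open.

% =================================================================
\section{The reduced system}\label{sec:reduction}
% =================================================================

After a linear change of coordinates, $b=e_n$. Put $k=n-1$ and
$v=(x,z)\in\R^k\times\R$. The first $k$ equations of \eqref{eq:system} are
\begin{equation}\label{eq:h}
\dot x=h(x,z)=\sum_{j=0}^dz^jh_j(x),\qquad h_d=\beta,\qquad h_{d-1}(x)=Ax,
\end{equation}
where $h_j$ is homogeneous of degree $d-j$, so that $\beta$ is a vector and $A$
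is a matrix. We regard $s=z/|x|$ as a control in $U=[-\infty,+\infty]$, which we
identify with a compact interval by means of $\arctan$. With
$\jb s=\sqrt{1+s^2}$, set
\[
f(x,s):=\frac{h(x,|x|s)}{|x|^{d-1}\jb s^{d}},\qquad f(x,\pm\infty)=\pm|x|\beta .
\]
This is analytic in $\arctan s$ and homogeneous of degree one in $x$. It
therefore defines a family of vector fields on the closed manifold
\[
M:=(\R^k\setminus\{0\})/(x\sim2x).
\]

The next lemma is a variant of the homogeneous backstepping of Coron and Praly
\cite{CP}.

\begin{lemma}[Adding the integrator]\label{lem:back}
Let $\lambda\ge0$, let $W=\log|x|+\chi$ with $\chi\in C^\infty(M)$, and let
$\sigma:M\to U$ be continuous. Assume that
\begin{equation}\label{eq:sub}
dW\bigl(f(x,\sigma(x))\bigr)+\frac{\lambda}{\jb{\sigma(x)}}<0\qquad\text{on }M .
\end{equation}
Then there is a globally asymptotically stabilizing feedback
\eqref{eq:feedback} for which \eqref{eq:rate} holds with some $\lambda'>\lambda$.
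If $\chi$ and $\sigma$ are invariant under all dilations, the feedback can be
taken homogeneous of degree $d$.
\end{lemma}

\begin{proof}
As \eqref{eq:sub} is an open condition, we may assume that $\sigma$ is finite
and smooth. With $\kappa(x)=|x|\sigma(x)$, it reads
$dW(h(x,z))<-\lambda|v|^{d-1}$ on the graph $z=\kappa(x)$. Define
\[
V(x,z):=e^{4W(x)}+\tfrac14z^4-\kappa^3z+\tfrac34\kappa^4
=e^{4W}+\int_\kappa^z(\zeta^3-\kappa^3)\dd\zeta ,
\]
where $e^{4W}$ and $\kappa$ are extended by zero at $x=0$. The gradients of
$e^{4W}$, $\kappa^3$ and $\kappa^4$ are $O(|x|^2)$ near $x=0$, so $V$ is $C^1$.
It is positive definite, and $V(2v)=16V(v)$.

For $v\ne0$, the derivative $V_z=z^3-\kappa^3$ vanishes only on the graph, and
there $dV(H)/V=4\,dW(h)$. By compactness of $\{1\le|v|\le2\}$ and scaling, the
feedback $u=-K|v|^{d-3}V_z$ satisfies
\begin{equation}\label{eq:lyap}
dV(H+ub)\le-4\lambda'|v|^{d-1}V
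\end{equation}
for $K$ large and some $\lambda'>\lambda$. Decreasing $\lambda'$ slightly, we
may replace $u/|v|^d$ by a smooth approximation on the compact quotient of
$\R^n\setminus\{0\}$ by $v\sim2v$. Then $D^ju=O(|v|^{d-j})$, so $u$ is
$C^{d-1}$. Since $V$ is comparable to $|v|^4$, \eqref{eq:lyap} gives the
stability and \eqref{eq:rate}. Each step can be performed homogeneously if the
data are homogeneous.
\end{proof}

\begin{lemma}[The linear system at the poles]\label{lem:linear}
For $|x|=1$, the closed convex cone generated by the pairs
$(f(x,s),1/\jb s)$, $s\in U$, contains $(\pm\beta,0)$ and $(Ax+a\beta,1)$ for
every $a\in\R$.
\end{lemma}

\begin{proof}
The values $s=\pm\infty$ give $(\pm\beta,0)$. The cone contains
$(h(x,s),\jb s^{d-1})$ for all finite $s$. Since $d$ is odd,
$\frac12s^{1-d}\bigl(h(x,s)+h(x,-s),\,2\jb s^{d-1}\bigr)\to(Ax,1)$ as
$s\to\infty$.
\end{proof}

% =================================================================
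\section{Removing convex combinations}\label{sec:convex}
% =================================================================

Convex combinations of controls are the relaxed feedbacks of Artstein
\cite{Artstein}. To replace them by a static feedback we let the control
oscillate in space, using iterated convex hulls as in \cite{Gromov,Spring}. We
give a full proof of the version we need, which carries a running cost and
allows planar velocity sets.

In this section $M$ is any closed manifold of dimension at least two and $U$ is
a compact interval. The velocity $f(x,s)\in T_xM$ and the cost $c(x,s)\in\R$ are
continuous on $M\times U$, and $f(x,\cdot)$ is analytic. We are given a
continuous $\sigma_0:M\to U$ and a homotopy $(X_t)_{t\in[0,1]}$ of continuous
\emph{nowhere vanishing} vector fields, with $X_0=f(\cdot,\sigma_0)$. Let $U_x$
be the component of $\sigma_0(x)$ in $\{s:f(x,s)\ne0\}$.

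\begin{proposition}\label{prop:convex}
Assume that each $x\in M$ is of one of the following two types.
\begin{enumerate}
\item[\textnormal{(S)}] The span of $f(x,U_x)$ has dimension at least three.
The closed convex cone generated by $f(x,U_x)$ contains every $X_t(x)$, and the
one generated by $(f,c)(x,U_x)$ contains $(X_1(x),c_1)$ for some $c_1<0$.
\item[\textnormal{(P)}] The vectors $f(x,s)$, $s\in U_x$, and $X_t(x)$ lie in a
plane. Let $\vartheta(s)$ and $\vartheta_t$ be their continuous arguments, with
$\vartheta_0=\vartheta(\sigma_0(x))$. Then $\vartheta_t\in\vartheta(U_x)$ for
all $t$, and $\vartheta_1=\vartheta(s)$ for some $s\in U_x$ with $c(x,s)<0$.
\end{enumerate}
Then there are a continuous $\sigma:M\to U$ and $\chi\in C^\infty(M)$ such that
\[
c(x,\sigma(x))+d\chi\bigl(f(x,\sigma(x))\bigr)<0\qquad\text{on }M .
\]
\end{proposition}

\subsection{Towers of controls}

Fix a Riemannian metric on $M$ and a point $x$. Call a compact set of vectors
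\emph{pointed} if it lies in an open half-space, that is, if its convex hull
avoids $0$. For a continuous $q:[0,1]^N\to U_x$, let $\bar f(q)$ and
$\bar c(q)$ be the integrals of $f(x,q)$ and $c(x,q)$ over the cube. We call
$\bar f(q)$ the velocity of $q$, and $(\bar f,\bar c)(q)$ its value.

\begin{definition}
A \emph{tower} of height $0$ at $x$ is a point of $U_x$. A tower of height
$N+1$ is a continuous path $a\mapsto q(a,\cdot)$, $a\in[0,1]$, of towers of
height $N$ whose velocities form a pointed set. The two ends of such a path are
called \emph{adjacent}, written $q'\sim q''$.
\end{definition}

We identify a tower with the constant path at it, so that finitely many towers
have a common height. The velocity of a tower is nonzero. Being a tower at $x$
is an open condition on $(x,q)\in M\times C([0,1]^N,U)$. We use three further
facts.
\begin{enumerate}[label=(\alph*)]
\item \emph{Any two towers are joined by a finite chain of adjacent towers.}
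Shrinking a path to its initial point shows that a tower of positive height is
adjacent to one of smaller height, and $U_x$ is connected.
\item \emph{Adjacent towers are joined by a path of towers whose values are
uniformly as close as we wish to the segment between their values.} Let
$\gamma$ realize the adjacency, and extend it by constants to $\R$. As $a_0$
decreases from $1$ to $-\delta$, the tower $a\mapsto\gamma((a-a_0)/\delta)$
moves from $\gamma(0)$ to $\gamma(1)$. Its value is
$a_0(\bar f,\bar c)(\gamma(0))+(1-a_0)(\bar f,\bar c)(\gamma(1))+O(\delta)$.
\item \emph{If $q\sim q'\sim q''$ and the three velocities form a pointed set,
then $q\sim q''$.} Concatenate two paths given by (b).
\end{enumerate}

At a point of type (P), the argument $\vartheta$ extends continuously to all
towers, by induction on the height. Indeed, the arguments of the slices of a
tower fill an interval of length less than $\pi$, and this interval contains
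exactly one argument of their mean velocity.

\begin{lemma}\label{lem:adj}
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item At a point of type \textnormal{(S)}, $q\sim q'$ whenever
$0\notin[\bar f(q),\bar f(q')]$. Moreover the set of values of towers has convex
closure.
\item At a point of type \textnormal{(P)}, $q\sim q'$ whenever
$|\vartheta(q)-\vartheta(q')|<\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $J\subset U_x$ be a short nondegenerate interval with $f(x,J)$ pointed.
By analyticity, $f(x,J)$ contains three independent vectors. Every path in $J$
is a tower adjacent to every point of $J$, and the velocities of these towers
are dense in the triangle spanned by the three vectors.

By (a), there is a chain $q=q_0\sim\dots\sim q_m=q'$ passing through a point of
$J$. Finitely many subspaces of dimension at most two cannot cover the
triangle. So there is a path $p$ in $J$ whose velocity lies neither in the span
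of $\bar f(q),\bar f(q')$ nor in that of any pair
$\bar f(q_i),\bar f(q_{i+1})$. Each of these pairs then forms a pointed set with
$\bar f(p)$. Repeated use of (c) gives $p\sim q_i$ for all $i$, and then
$q\sim q'$.

By (b), the segment between the values of $q$ and $q'$ lies in the closure of
the set of values when $0\notin[\bar f(q),\bar f(q')]$. In the remaining case,
take $q''$ with velocity off the line $\R\bar f(q')$. Then $q'\sim q''$, and (b)
yields towers with velocity off this line and value arbitrarily close to that
of $q'$. We apply the first case to them and pass to the limit.

(ii) Take a shortest chain $q=q_0\sim\dots\sim q_m=q'$ and suppose that
$m\ge2$. Consecutive arguments differ by less than $\pi$. If the arguments are
monotone along the chain, they all lie in an interval of length less than
$\pi$. Otherwise they have an interior local extremum, which lies in such an
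interval together with its two neighbours. In both cases (c) shortens the
chain, a contradiction.
\end{proof}

\subsection{Lifting the homotopy}

A \emph{field of towers} is a continuous map $q:M\to C([0,1]^N,U)$ such that
$q(x)$ is a tower at $x$ for every $x$.

\begin{lemma}\label{lem:lift}
Under the assumptions of Proposition \ref{prop:convex}, there is a field of
towers with $\bar c(q)<0$ on $M$.
\end{lemma}

\begin{proof}
Choose $0=t_0<\dots<t_m=1$ such that the angle between $X_t$ and $X_{t_j}$ is
less than $\pi/8$ for $t\in[t_{j-1},t_j]$. Say that a tower at $x$ is
\emph{$j$-good} if its velocity makes an angle less than $\pi/8$ with
$X_{t_j}(x)$ and, when $j=m$, its cost is negative. This is an open convex
condition on the value. Starting from $q_0=\sigma_0$, we construct fields $q_j$
of $j$-good towers which also satisfy
$|\vartheta(q_j)-\vartheta_{t_j}|<\pi/8$ at the points of type (P).

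Suppose that $q_{j-1}$ is given, and let $y\in M$. There is a $j$-good tower
$p_y$ at $y$ adjacent to $q_{j-1}(y)$. For type (S) this follows from Lemma
\ref{lem:adj}(i). For type (P), take a point of $U_y$ with argument
$\vartheta_{t_j}$, and negative cost if $j=m$, and use Lemma \ref{lem:adj}(ii).
By (b), we can join $q_{j-1}(y)$ to $p_y$ by a path of towers whose velocities
make an acute angle with $X_{t_j}(y)$.

For $x$ near $y$, precede this path by the straight segment from $q_{j-1}(x)$
to $q_{j-1}(y)$. By openness, we get a path $\gamma_{y,x}$ of towers at $x$,
continuous in $x$, from $q_{j-1}(x)$ to a $j$-good tower. Its velocities make an
acute angle with $X_{t_j}(x)$.

Cover $M$ by finitely many such neighbourhoods $O_1,\dots,O_I$, with paths
$\gamma_{i,x}$ of a common height. Let $(\mu_i)$ be a subordinate partition of
unity, and let $\zeta_i:M\to[0,1]$ be continuous, supported in $O_i$ and equal
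to one on the support of $\mu_i$. Define a loop $q_j(x)$ based at $q_{j-1}(x)$ as
follows. For $i=1,\dots,I$ in turn, run through
$\gamma_{i,x}|_{[0,\zeta_i(x)]}$ in time $\delta$, rest for the time
$(1-2I\delta)\mu_i(x)$, and run back in time $\delta$. For $x\notin O_i$ this
portion is constant.

The loop depends continuously on $x$. It is a tower, because all its velocities
make an acute angle with $X_{t_j}(x)$. Its value is within $O(\delta)$ of the
$\mu_i$-average of the values of the $\gamma_{i,x}(1)$, so it is $j$-good for
small $\delta$, uniformly in $x$. At a point of type (P), the argument along the
loop stays within $\pi/2$ of $\vartheta_{t_j}$, by continuity. Hence so does
$\vartheta(q_j(x))$, which is therefore within $\pi/8$ of $\vartheta_{t_j}$.
\end{proof}

\subsection{Oscillation in space}

\begin{lemma}\label{lem:osc}
Let $G(x,a)\in T_xM$ and $C(x,a)\in\R$ be continuous on $M\times[0,1]$. Assume
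that $G(x,[0,1])$ is pointed and $\int_0^1C(x,a)\dd a<0$ for every $x$. Then
$C(x,\alpha(x))+d\chi(G(x,\alpha(x)))<0$ on $M$ for some continuous
$\alpha:M\to[0,1]$ and some $\chi\in C^\infty(M)$.
\end{lemma}

\begin{proof}
Cover $M$ by finitely many compact sets $B$, each having an open neighbourhood
$O$ and a function $\ell\in C^\infty(M)$ with $d\ell(G)>0$ on
$\overline O\times[0,1]$. For one such $B$ we construct $\chi$ and a continuous
$\alpha:M\times[0,1]\to[0,1]$, independent of $a$ on $B$, such that
\begin{equation}\label{eq:step}
\int_0^1\bigl(C+d\chi(G)\bigr)\bigl(x,\alpha(x,a)\bigr)\dd a<0\qquad\text{on }M .
\end{equation}
This is enough. We replace $(G,C)$ by $(G,C+d\chi(G))(x,\alpha(x,a))$ and
proceed to the next $B$. At the end, the composite of the maps $\alpha(x,\cdot)$
is constant for every $x$.

Let $\varpi:\R\to[0,1]$ be the even $2$-periodic extension of the identity. Let
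$\zeta:M\to[0,1]$ be continuous, zero on $B$, and equal to one outside a compact
subset of $O$. Set
\[
(Y,E)(x,\phi):=\int_0^1(G,C)\bigl(x,\varpi(2\phi+2\zeta(x)a)\bigr)\dd a .
\]
This is $1$-periodic in $\phi$, with the same mean $(\bar G,\bar C)(x)$ as
$(G,C)(x,\cdot)$. It equals this mean where $\zeta=1$.

For $x\in\overline O$, let $\phi(x,\cdot)$ be the inverse of the increasing map
$\phi\mapsto\int_0^\phi d\ell(Y)/d\ell(\bar G)$. It commutes with translation by
$1$. It is the identity where $\zeta=1$, and we extend it as the identity for
$x\notin\overline O$. The function
\[
e(x,\theta):=\frac{\bar C}{d\ell(\bar G)}(x)
-\frac{E}{d\ell(Y)}\bigl(x,\phi(x,\theta)\bigr)
\]
is $1$-periodic in $\theta$ and vanishes where $\zeta=1$. The substitution
$\dd\theta=d\ell(Y)\dd\phi/d\ell(\bar G)$ shows that it has mean zero. So it can
be approximated uniformly by $\partial_\theta w$, where $w$ is smooth,
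$1$-periodic in $\theta$ and supported in $O$. Put
\[
\chi(x)=\nu^{-1}w\bigl(x,\nu\ell(x)\bigr),\qquad
\alpha(x,a)=\varpi\bigl(2\phi(x,\nu\ell(x))+2\zeta(x)a\bigr).
\]
Outside $O$, the integral in \eqref{eq:step} equals $\bar C<0$. On $\overline O$
it equals
\[
E+d\chi(Y)=d\ell(Y)\Bigl(\frac{\bar C}{d\ell(\bar G)}+\partial_\theta w-e\Bigr)
+O(\nu^{-1}).
\]
This is negative if $\partial_\theta w$ is close to $e$ and $\nu$ is then taken
large.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:convex}]
Let $q$ be given by Lemma \ref{lem:lift}. If its height is positive, apply
Lemma \ref{lem:osc} to $(G,C)(x,a)=(\bar f,\bar c)(q(x)(a,\cdot))$. The field of
towers $x\mapsto q(x)(\alpha(x),\cdot)$ has smaller height, and it has negative
mean for the cost $c+d\chi(f)$. We repeat this until the height is zero, and
add up the functions $\chi$.
\end{proof}

% =================================================================
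\section{Generic stabilization}\label{sec:generic}
% =================================================================

We return to the notation of Section \ref{sec:reduction}, and write $\Sph$ for
the unit sphere of $\R^k$. Vector fields given on $\Sph$ are extended with degree
one, and functions and controls with degree zero.

Genericity will come from the parametric transversality theorem. If $m$
equations in $p$ unknowns depend submersively on a parameter, then for almost
every value of the parameter they define a regular submanifold of dimension
$p-m$, which is empty if $p<m$. Our parameters are $h_0,\dots,h_{d-2}$. At a
given $x\in\Sph$, the vectors $h_0(x),\dots,h_{d-2}(x)$ can be prescribed
freely. Since $d\ge3$, so can the pair $(h(x,s),h(x,s'))$ when $s\ne s'$.

\subsection{Dimension at least four}

Let $k\ge3$, and assume that the pair $(A,\beta)$ satisfies the Kalman rank
condition. Then the condition $Ax\in\R\beta$ defines exactly two points
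$\pm x_*$ of $\Sph$, and $x_*\notin\R\beta$. The algebraic set
\[
\cN:=\{x\in\Sph:\ x,\ Ax,\ \beta\text{ are linearly dependent}\}
\]
contains $\pm x_*$. It has dimension at most $k-2$, since it misses the
direction of $A\beta$. The \emph{exceptional directions} are the points of
$E=E_1\cup E_2$, where
\[
E_1:=\{x\in\Sph:\ 0\in h(x,\R)\},\qquad
E_2:=\{x\in\Sph:\ \dim\operatorname{span}h(x,\R)\le2\}.
\]
Given an odd polynomial $\xi$ on $\R^k$, define on $\Sph\times U\times[0,1]$
\[
L(x,s):=\frac{Ax+(s+\xi(x))\beta}{\jb s},\qquad
g(x,s,t):=(1-t)f(x,s)+tL(x,s).
\]
Since $g(x,\pm\infty,t)=\pm\beta$, the zero set $Z$ of $g$ is a compact subset
of $\Sph\times\R\times[0,1]$. It is invariant under the involution
$(x,s,t)\mapsto(-x,-s,t)$, because $d$ is odd.

\begin{lemma}[General position]\label{lem:gp}
For all $H$ outside a proper algebraic subset, $(A,\beta)$ satisfies the Kalman
condition and there is a $\xi$ such that:
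\begin{enumerate}[label=\textnormal{(G\arabic*)}]
\item $E$ is finite and disjoint from $\cN$;
\item $0$ is a regular value of $g$ and of its restrictions to $t=0$ and $t=1$;
\item the projection $(x,s,t)\mapsto(x,t)$ is injective on $Z$;
\item at most one point of $Z$ lies over each $x\in E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $(A,\beta)$ satisfying the Kalman condition. We first prove the assertions
for almost every $(h_0,\dots,h_{d-2})$.

The equation $h(x,s)=0$ consists of $k$ equations in $k$ unknowns, and its
solution set is compact. So $E_1$ is finite. On each stratum of $\cN$ there are
at most $k-1$ unknowns, so $E_1\cap\cN=\emptyset$. Next, $\beta$, $h_0(x_*)$ and
$h_1(x_*)$ are independent, so $\pm x_*\notin E_2$. Elsewhere, $x\in E_2$ means
that $h_j(x)\in\operatorname{span}(Ax,\beta)$ for all $j\le d-2$. These are
$(d-1)(k-2)$ equations in $k-1$ unknowns. Hence $E_2$ is empty unless $d=k=3$,
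in which case it is finite and avoids $\cN$. This gives (G1).

Now fix $\xi$. Transversality gives (G2) for $t<1$. At $t=1$, the zeros are
$\pm(x_*,s_*)$ for some $s_*$. They are nondegenerate, because no nonzero
$y\perp x_*$ satisfies $Ay\in\R\beta$.

A failure of (G3) requires $t<1$ and $g(x,s,t)=g(x,s',t)=0$ with $s\ne s'$.
These are $2k$ equations in $k+2<2k$ unknowns, so (G3) holds. The same count
excludes $g(x,s,0)=g(x,s',t)=0$ with $s\ne s'$ and $0<t<1$. The remaining
possibilities, $s=s'$ with $t>0$, or $t=1$, force $x=\pm x_*$, which is not in
$E$. So (G4) holds over $E_1$. Unless $d=k=3$, we can therefore take $\xi=0$.

Let $d=k=3$. For $x\in E_2$ we have $h(x,s)=q(s)Ax+p(s)\beta$, with $q$ and $p$
monic of degrees two and three. If $(x,s,t)\in Z$, then $t$ is determined by $s$,
and $s$ is a root of
\[
r(s):=p(s)-(s+\xi(x))\,q(s).
\]
Choose $\xi(x)$ so that $s+\xi(x)$ is the quotient of $p$ by $q$. These values
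are odd in $x\in E_2$, so an odd polynomial $\xi$ interpolates them. Then
$\deg r\le1$. For almost every $h$ we have $r\ne0$ at all points of $E_2$, since
$r(0)=0$ would be a third equation in two unknowns.

Keep this $\xi$ and perturb $h$ slightly. The new set $E_2$ stays close to the
old one, and the new polynomials $r$ have degree at most two and are close to
nonzero affine functions. They have at most one root in a fixed bounded
interval containing the $s$-coordinates of $Z$. So (G4) holds over $E_2$ in a
neighbourhood of $h$, and all four assertions hold almost everywhere in this
neighbourhood. Countably many such neighbourhoods cover a set of full measure.

Finally, the degree of $\xi$ can be bounded, because the finite members of a
semialgebraic family have bounded cardinality. By the Tarski--Seidenberg
theorem, the fields for which the conclusion fails form a semialgebraic set.
This set has measure zero, so it lies in a proper algebraic subset.
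\end{proof}

\begin{proposition}\label{prop:high}
If $n\ge4$ and $H$ is as in Lemma \ref{lem:gp}, the conclusion of Theorem A
holds for every $\lambda>0$.
\end{proposition}

\begin{proof}
\emph{Step 1: the linear stabilizer.} By pole shifting, there is a linear form
$\kappa$ such that the spectrum of $A+\beta\kappa$ lies in
$\{\operatorname{Re}<-\lambda\}$. Let $e^{2W_0}$ be a quadratic Lyapunov
function for $A+\beta\kappa+\lambda\,\mathrm{Id}$, and put
$\bar\sigma=\kappa-\xi$ on $\Sph$. Then
\begin{equation}\label{eq:W0}
dW_0\bigl(L(x,\bar\sigma)\bigr)+\lambda/\jb{\bar\sigma}<0\qquad\text{on }\Sph .
\end{equation}
In particular $\bar\sigma(x_*)\ne s_*$. As $\bar\sigma$ is odd, we may name the
two points $\pm x_*$ so that $\bar\sigma(x_*)>s_*$ and $\bar\sigma(-x_*)<-s_*$.

\emph{Step 2: the parity argument.} By (G2), $Z$ is a compact one-dimensional
manifold, and the component $Z_+$ of $(x_*,s_*,1)$ is an arc. This arc does not
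contain $(-x_*,-s_*,1)$. If it did, the involution would map it to itself and
would have a fixed point, which is impossible.

Put $Z_-=Z\setminus Z_+$. Let $E_+$ be the set of points of $E$ lying under
$Z_+$, and let $E_-=E\setminus E_+$. Let $F_\pm\subset\Sph\times[0,1]$ be the
union of $E_\pm\times[0,1]$ and the projection of $Z_\pm$. By (G3) and (G4),
the compact sets $F_+$ and $F_-$ are disjoint. Their slices at $t=1$ are the
finite sets $E_\pm\cup\{\pm x_*\}$.

\emph{Step 3: adjusting the stabilizer.} We construct a continuous
$\sigma_1:\Sph\to U$, equal to $\pm\infty$ on $E_\pm\cup\{\pm x_*\}$, and a
function $W$, with $W-W_0$ smooth of degree zero, such that
\begin{equation}\label{eq:W}
dW\bigl(L(x,\sigma_1)\bigr)+\lambda/\jb{\sigma_1}<0\qquad\text{on }\Sph .
\end{equation}
The construction is local. We describe it near $y\in E_+\cup\{x_*\}$, the other
sign being symmetric.

The components tangent to $\Sph$ of the vectors $L(y,s)$, for
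$s\in[\bar\sigma(y),+\infty]$, form a pointed set. If $y\in E_+$, this holds
because $y\notin\cN$. If $y=x_*$, these vectors are positive multiples of
$\beta\notin\R x_*$. So there are a small ball $B\subset\Sph$ around $y$ and a
smooth function $\ell$ on $\Sph$, with $\ell(y)=0$, such that
$d\ell(L(x,s))\ge1$ for $x\in B$ and $s\ge\bar\sigma(x)$.

Let $\zeta\ge0$ be a cutoff supported in $B$ and equal to one near $y$. On $B$,
take $\sigma_1\ge\bar\sigma$ with $\sigma_1(y)=+\infty$, and with
$\sigma_1=\bar\sigma$ outside a neighbourhood $B_\delta$ of $y$ on which
$\zeta=1$ and $|\ell|\le\delta$. Set
$W=W_0-K\delta\,\zeta\arctan(\ell/\delta)$. With $L=L(x,\sigma_1(x))$,
\[
dW(L)=dW_0(L)-\frac{K\zeta\,d\ell(L)}{1+\ell^2/\delta^2}+O(K\delta).
\]
The middle term is nonpositive, and it is at most $-K/2$ on $B_\delta$. Since
$L$ is bounded on $\Sph\times U$, \eqref{eq:W} follows from \eqref{eq:W0} on
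taking first $K$ large and then $\delta$ small.

\emph{Step 4: the homotopy.} By Tietze's theorem, $\sigma_1$ extends to a
continuous map $(x,t)\mapsto\sigma_t(x)\in U$ equal to $\pm\infty$ on $F_\pm$.
Put $X_t(x)=g(x,\sigma_t(x),t)$. This vector is $\pm\beta$ on $F_\pm$, and it is
nonzero elsewhere because $F_+\cup F_-$ contains the projection of $Z$. Also
$X_0=f(\cdot,\sigma_0)$ and $X_1=L(\cdot,\sigma_1)$.

We apply Proposition \ref{prop:convex} on $M$ with the cost
$c=dW(f)+\lambda/\jb s$. If $x\notin E$, then $U_x=U$, and $x$ is of type (S) by
Lemma \ref{lem:linear} and \eqref{eq:W}. If $x\in E$, then
$X_t(x)=f(x,\sigma_0(x))$ for all $t$, and $c(x,\sigma_0(x))<0$ by
\eqref{eq:W}. So $x$ is of type (S) or (P), according to the dimension of the
span of $f(x,U_x)$. We obtain $\sigma$ and $\chi$ such that \eqref{eq:sub} holds
for $W+\chi$, and Lemma \ref{lem:back} completes the proof.
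\end{proof}

\subsection{Dimensions two and three}

\begin{proposition}\label{prop:low}
Assume that $\beta\ne0$. If $n=2$, the conclusion of Theorem A holds for every
$\lambda>0$. If $n=3$, it holds for some $\lambda>0$, provided that the zeros
$(x,s)$ of $h$ on $\Sph\times\R$ are nondegenerate, have distinct first
coordinates, and satisfy $x\notin\R\beta$.
\end{proposition}

These conditions are semialgebraic, and they hold almost everywhere by the
counts used above. Propositions \ref{prop:high} and \ref{prop:low} therefore
prove Theorem A.

\begin{proof}
For $n=2$, take $W=\log|x|$ and $\sigma=-\sgn(\beta x)\,\infty$ in Lemma
\ref{lem:back}.

Let $n=3$, and define $E_1\subset\Sph$ as before. For $x\notin E_1$, the path
$s\mapsto f(x,s)$ goes from $-\beta$ to $\beta$ in the punctured plane. Its
argument changes by $\pi w(x)$, where $w(x)$ is an odd integer. The function $w$
is locally constant, and it jumps by $\pm2$ at each point of $E_1$, since one
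nondegenerate zero lies over that point. Moreover $w(-x)=-w(x)$, because
$f(-x,s)=-f(x,-s)$.

Hence $w$ jumps between $1$ and $-1$ at some $e\in E_1$, and also at $-e$. As
$e\notin\R\beta$, we find near $e$ or $-e$ a point $x_0\notin E_1$ with
$\det(\beta,x_0)>0$ and $w(x_0)=1$. After an orientation-preserving linear
change of $x$, we have $\beta=(1,0)$ and $x_0=(0,1)$.

Let $J$ be a short closed arc around $x_0$ on which $w=1$. Choose a continuous
$\psi:\Sph\to[-\frac\pi2,\frac\pi2]$ with $\sgn\psi=-\sgn x_1$, and with
$|\psi|=\frac\pi2$ outside $J\cup(-J)$. Set
\[
\sigma_0=\tan\psi,\qquad X_0=f(\cdot,\sigma_0),\qquad
X_1=\bigl(\sin\psi,\,-\sgn(x_2)\cos\psi\bigr).
\]
Both fields are continuous and nowhere zero, they agree outside $J\cup(-J)$,
and $x\cdot X_1<0$.

On $J$, the continuous argument of $f(x,s)$ can be normalized to go from $\pi$
to $2\pi$ as $s$ runs through $U$. The argument $\frac{3\pi}2+\psi$ of $X_1$
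lies in $[\pi,2\pi]$, and agrees with that of $X_0$ at the ends of $J$. On $-J$
the same holds with arguments going from $\pi$ to $0$, and with
$\frac\pi2-\psi$. Interpolate arguments and lengths linearly. This gives a
homotopy $X_t$ for which every point is of type (P) for the cost
$c=d\log|x|\,(f)$. We conclude by Proposition \ref{prop:convex} and Lemma
\ref{lem:back}, with $\lambda=0$.
\end{proof}

\begin{corollary}\label{cor:pert}
Let $H\notin\Delta$, let $u$ be the feedback constructed above, and let $F$ be a
locally Lipschitz field. If $F-H=o(|v|^d)$ at the origin, then $u$ locally
asymptotically stabilizes $\dot v=F(v)+ub$. If $F-H=o(|v|^d)$ at infinity, then
all trajectories of this closed loop eventually remain in a fixed ball.
\end{corollary}

\begin{proof}
In the relevant region $dV(F-H)=o(|v|^{d-1}V)$, which is absorbed by
\eqref{eq:lyap}.
\end{proof}

% =================================================================
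\section{The abnormal threshold for the cubic model}\label{sec:abnormal}
% =================================================================

\subsection{A criterion for homogeneous stabilization}

Let $n=d=3$. Identify $\R^2$ with $\mathbb C$, write $x=Re^{i\theta}$ and $z=Rs$,
and define
\[
(P+iQ)(\theta,s):=e^{-i\theta}h(e^{i\theta},s),\qquad\text{so that}\qquad
\dot R=R^3P,\quad\dot\theta=R^2Q .
\]
On $R=1$ we have $D''=P_sQ-PQ_s$. The functions $\hat P=P/\jb s^3$ and
$\hat Q=Q/\jb s^3$ are smooth on the compact cylinder $\Sph^1\times U$. They are
invariant under the antipodal map $(\theta,s)\mapsto(\theta+\pi,-s)$.

Suppose that $Q(\theta,0)<0$ for all $\theta$, and let $I(\theta)$ be the
component of $0$ in $\{s\in\R:Q(\theta,s)<0\}$. We consider the following
conditions.
\begin{enumerate}[label=(T\arabic*)]
\item If $I(\theta)$ has a finite upper end $s$, then $(\theta,s)$ lies on an
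arc of $\{\hat Q=0,\ \hat P>0\}$ which reaches the circle $s=+\infty$.
\item At every such point, $Q_s>0$ or $Q_\theta>0$.
\item The function $P/|Q|$ attains its minimum on $I(\theta)$ at a unique point
$s_\Gamma(\theta)$, which is nondegenerate and depends smoothly on $\theta$.
\end{enumerate}
The antipodal symmetry gives the counterparts of (T1) and (T2) at the lower
ends. By (T3), the graph of $s_\Gamma$ defines a smooth closed component
$\Gamma$ of $\{D''=0\}\cap\Sph^2$. Put
\[
m(\theta):=\frac{P}{|Q|}\bigl(\theta,s_\Gamma(\theta)\bigr),\qquad
\Lambda:=\int_0^{2\pi}m(\theta)\dd\theta .
\]

\begin{proposition}\label{prop:criterion}
Assume \textnormal{(T1)--(T3)}. The cone over $\Gamma$ is filled with abnormal
trajectories, and $\Lambda=T_\Gamma\,\bar\rho_\Gamma$, where $T_\Gamma$ is the
period of their direction for the spherical clock. System \eqref{eq:system} is
asymptotically stabilizable by a continuous feedback, positively homogeneous of
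degree three, if and only if $\Lambda<0$.
\end{proposition}

\begin{proof}
\emph{The abnormal cone.} The cone is the graph
$z=\kappa(x):=Rs_\Gamma(\theta)$, which is invariant under the control
$u=d\kappa(h)-H_3$. On it $h\ne0$ and $D''=0$, so $h_z=\omega h$ for a
continuous function $\omega$. Along a trajectory, solve $\dot p=-p\,h_x$ with
$p(0)\ne0$ annihilating $h$. Then $\frac{d}{dt}(p\,h)=\omega\dot z\,(p\,h)$, so
$p\,h=p\,h_z=0$ at all times. Thus $(p,0)$ solves the adjoint equation and
annihilates $b$ and $H$, which means that the trajectory is abnormal. The angle
$\theta$ decreases, and in one turn $\log|v|$ changes by $\Lambda$.

\emph{Sufficiency.} Let $\chi$ be a periodic function with
$\chi'=m-\Lambda/2\pi$; it plays the role of the corrector of \cite{BM}. For
$W=\log R+\chi(\theta)$ we have, on the cone,
\[
\dot W=R^2(P+Q\chi')=R^2|Q|\,\Lambda/2\pi .
\]
If $\Lambda<0$, Lemma \ref{lem:back} with $\sigma=s_\Gamma$ and $\lambda=0$
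gives a homogeneous stabilizing feedback.

\emph{Necessity.} Suppose that such a feedback exists. By Rosier's theorem
\cite{Rosier}, an asymptotically stable continuous homogeneous field has a
positive definite homogeneous Lyapunov function $V$, which is smooth and has
negative derivative along the field away from the origin. Taking a power, we
may assume that $V$ has degree one, and we write $V=Re^{\Phi(\theta,s)}$. The
control does not affect $\dot V$ where $V_z=0$. Therefore
\begin{equation}\label{eq:clf}
\Phi_s=0\quad\Longrightarrow\quad P+Q\,\Phi_\theta<0 .
\end{equation}
By Euler's identity, $V_z(b)>0>V_z(-b)$. So $s\Phi_s>0$ for large $|s|$,
uniformly in $\theta$, and $\Phi\to+\infty$ as $|s|\to\infty$.

By \eqref{eq:clf}, $\Phi_s$ does not vanish on $\{Q=0,\ P>0\}$; this is the
barrier property used in \cite{Kawski89b,Day}. Hence, by (T1), $\Phi_s>0$ at a
finite upper end of $I(\theta)$, and $\Phi_s<0$ at a finite lower end. It
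follows that
\[
\varphi(\theta):=\inf_{s\in I(\theta)}\Phi(\theta,s)
\]
is attained inside $I(\theta)$, at a point where $\Phi_s=0$. The function
$\varphi$ is periodic. It is upper semicontinuous, because
$\{(\theta,s):s\in I(\theta)\}$ is open.

Let $\theta_j\downarrow\theta$, with minimizers $s_j\in I(\theta_j)$. They are
bounded, so we may assume that $s_j\to s_\infty$. By (T2), for large $j$ the
function $Q(\theta_j,\cdot)$ takes a nonnegative value arbitrarily near each
finite end of $I(\theta)$. So $s_\infty\in\overline{I(\theta)}$. Since
$\Phi_s(\theta,s_\infty)=0$, in fact $s_\infty\in I(\theta)$, and
$s_j\in I(\theta)$ for large $j$. Using \eqref{eq:clf}, we obtain
\[
\frac{\varphi(\theta_j)-\varphi(\theta)}{\theta_j-\theta}
\ge\frac{\Phi(\theta_j,s_j)-\Phi(\theta,s_j)}{\theta_j-\theta}
\longrightarrow\Phi_\theta(\theta,s_\infty)
>\frac P{|Q|}(\theta,s_\infty)\ge m(\theta).
\]
Thus the upper semicontinuous function $\varphi(\theta)-\int_0^\theta m$ can
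attain its maximum on $[0,2\pi]$ only at $2\pi$. Comparing its values at $0$ and
$2\pi$ gives $\Lambda<0$.
\end{proof}

\subsection{An explicit family}

For $a\in\R$ and $K>0$, let $H_a$ be the cubic field with third component zero
and
\begin{equation}\label{eq:example}
h(x,z)=\bigl(a|x|^2+Kz^2\bigr)x-i\bigl(10|x|^2+z^2\bigr)x
+40z\bigl(z^2-(1+i)|x|^2\bigr).
\end{equation}

\begin{proposition}\label{prop:example}
There are $a_0,K>0$ such that \textnormal{(T1)--(T3)} hold on a neighbourhood
$\cO$ of $\{H_a:|a|\le a_0\}$ in the space of cubic fields. On $\cO$, the
function $\Lambda$ is analytic and has no critical point, and
$\Lambda(H_{-a_0})<0<\Lambda(H_{a_0})$.
\end{proposition}

\begin{proof}
For $H_a$ we have
\begin{align*}
P&=a+Ks^2+40s\bigl((s^2-1)\cos\theta-\sin\theta\bigr),\\
Q&=-10-s^2-40s\bigl((s^2-1)\sin\theta+\cos\theta\bigr).
\end{align*}
Note that $Q$ depends on neither $a$ nor $K$. By symmetry, it suffices to study
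$s\ge0$.

\emph{The zero set of $Q$.} Write $40s(s^2-1-i)=(10+s^2)\,r(s)e^{i\phi(s)}$,
with $r\ge0$. Then
\[
\frac{Q}{10+s^2}=r(s)\sin\bigl(\phi(s)-\theta\bigr)-1 .
\]
For $s>0$ we have $\phi'>0$, and $\phi$ goes from $-3\pi/4$ to $0$. With $y=s^2$,
the derivative $r'$ has the sign of $y^3+30y^2-42y+20$, which is positive. So
$r$ increases from $0$ to $\infty$. The zero set of $\hat Q$ in $\{s\ge0\}$ is
therefore a single arc, made of the two branches
\[
\theta=\phi-\arcsin(1/r),\qquad\theta=\phi-\pi+\arcsin(1/r),
\]
which meet where $r=1$.

At its finite points, $Q_s+\phi'Q_\theta=(10+s^2)r'/r>0$. At its two ends we use
the expansion $Q/s^3=-40\sin\theta-1/s+O(s^{-2})$. We find that, at every point
of the arc, $\hat Q$ has a positive derivative with respect to $\theta$ or to
$\arctan s$. This is an open condition on a compact set, so (T2) holds for all
nearby fields. The arc is transverse to $s=2$ and to $s=+\infty$. For $s\ge2$ we
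have $-\arctan\frac13\le\phi\le0$ and $r>18$. So there $\cos\theta>\frac12$ on
the first branch, and $\cos\theta<-\frac12$ on the second.

\emph{Condition} (T1). We have
\begin{align*}
Q(\theta,\tfrac12)&=-\tfrac{41}4+15\sin\theta-20\cos\theta>0
&&\text{for }\theta\in[\tfrac\pi2,\pi],\\
Q(\theta,2)&=-14-240\sin\theta-80\cos\theta>0
&&\text{for }\theta\in[\pi,\tfrac{3\pi}2].
\end{align*}
Fix $\delta\in(0,\frac12)$ so small that one of these two values is positive
whenever $\cos\theta\le\delta$, and that $Q<0$ and $\partial_s^2(s^2/|Q|)>0$ for
$|s|\le\delta$. The nonnegative part of $\overline{I(\theta)}$ then lies in the
compact set
\[
\cR:=\{(\theta,s):\ s\in[0,+\infty],\ \ s\le2\text{ or }\cos\theta\ge\delta\}.
\]
The zero set of $\hat Q$ meets $\cR$ in one subarc issued from $s=+\infty$,
namely the first branch together with the part $s\le2$ of the second. For
$|a|\le1$ and $K$ large, the formula for $P$ gives $\hat P\ge\delta$ on
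$\cR\cap\{s\ge\delta\}$. This proves (T1). Only strict inequalities on compact
sets and transversality were used, so (T1) persists for nearby fields.

\emph{Condition} (T3). Since $\hat Q$ is bounded, there is $a_0\in(0,1]$,
independent of $K$, such that $\hat P>a_0|\hat Q|$ on $\cR\cap\{s\ge\delta\}$.
Let $|a|\le a_0$. At $s=0$ we have $P/|Q|=a/10<a_0$. So the minimum over
$I(\theta)$ is attained in $(-\delta,\delta)$, and only there. On this interval,
$P/|Q|$ is the sum of $Ks^2/|Q|$ and a smooth function independent of $K$. For
large $K$ it has a positive second derivative in $s$, which proves (T3). This
argument also persists under perturbation. By the implicit function theorem,
$s_\Gamma$ and $\Lambda$ depend analytically on the field.

As $K\to\infty$, the minimum $m(\theta)$ tends uniformly to $a/10$. This gives
the signs of $\Lambda(H_{\pm a_0})$ for large $K$. Finally, adding
$\varepsilon|x|^2x$ to $h$ adds $\varepsilon$ to $P$ and leaves $Q$ unchanged.
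The derivative of $\Lambda$ in this direction is
$\int_0^{2\pi}|Q(\theta,s_\Gamma)|^{-1}\dd\theta>0$.
\end{proof}

Propositions \ref{prop:criterion} and \ref{prop:example} prove Theorem B.

\begin{remark}
The component $\Gamma$ is antipodally symmetric, so the odd determinant
$D=\det(b,[b,H],[[b,H],b])$ vanishes somewhere on it. It is therefore not a
regular periodic component in the sense of \cite{BM}, where $D\ne0$ is required.
The singular control nevertheless extends smoothly along $\Gamma$, as the proof
of Proposition \ref{prop:criterion} shows. When $\Lambda=0$, the cone over
$\Gamma$ is foliated by periodic abnormal trajectories.
\end{remark}

% =================================================================
\section{Perspectives}\label{sec:perspectives}
% =================================================================

Theorem B concerns homogeneous feedback laws of arbitrary gain. It is a
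closed-loop counterpart of the question raised in \cite{BM}; the open-loop
rigidity statement suggested there, for a fixed bound $|u|\le\eta|v|^3$, is not
addressed here. The theorem also covers only an open set of cubic fields. It
would be interesting to know whether, for a generic cubic field, every
obstruction to homogeneous stabilization is carried by a cycle of singular
arcs.

Theorem A leaves three questions. We do not know whether the exponent $\lambda$
can be prescribed when $n=3$. We do not know whether fully homogeneous feedback
suffices generically in high dimension. Finally, a necessary and sufficient
condition for stabilizability on the exceptional set $\Delta$ remains to be
found.

\end{document}
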